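# A Midpoint Proof of the Fundamental Bound for Robust Quantum Gate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosut, Lidar and Rabitz bounded the worst-case and average fidelity $F$ of a quantum gate from below by a function of one time-bandwidth product $T\Omega_{\rm bnd}$. Their theorem concerns a finite-dimensional system and bath, an error Hamiltonian of bounded norm, and a control that realizes the target exactly when the error is absent. We prove it under the same hypotheses from one observation: the zero-mean part of the error Hamiltonian integrates to zero against any fixed vector, in particular against the state at the midpoint of the gate. The rest is the triangle inequality. The proof uses no averaging transformation, Bellman-Gronwall inequality or integration by parts, and it gives the stronger bound $1-F\le (T\Omega_{\rm bnd})^4/32$.

By a separate argument we find the lowest possible fidelity in the same model when only the norm and the time average of the error are constrained, provided the norm bound is below $\pi/T$. For weak errors of zero average, the quartic bound exceeds the true worst-case infidelity by a factor that tends to $\pi^2/4$.

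## I. Introduction

The cost of fault-tolerant quantum computation depends strongly on the error of each physical gate. A common way to reduce that error is to design the control so that unwanted terms in the Hamiltonian nearly average to zero over the gate. Since these terms do not commute at different times, a small average does not by itself settle how small the error is.

Kosut, Lidar and Rabitz (KLR) [1] gave a guarantee for a finite-dimensional system and bath whose error-free model realizes the target gate. They combine the gate time $T$ with bounds on the size, the mean and the fluctuation of the error Hamiltonian into one number $c=(T\Omega_{\rm bnd}/2)^2$. They then show that the infidelity is at most $\frac12(e^c-1)^2$ for every pure input, including inputs entangled with the bath. Their proof passes to an auxiliary evolution that is not unitary, whose growth must then be controlled. *Can the bound be read directly from the Schrödinger equation?*

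It can. We compare the interaction-picture state at each time with the state at time $T/2$. Under the same assumptions, this gives

$$
1-F\le \tfrac12c^2\le\tfrac12(e^c-1)^2 \tag{1}
$$

in three short steps (Theorem 1).

Sections II and III fix the model and the fidelity measures. Section IV states the theorem. Section V compares the proof with other arguments and examines tightness, Section VI gives an example, and Section VII concludes. The complete proof of the KLR theorem is in Appendix A. Appendix B concerns tightness only and is not needed for that proof.

Several earlier results are close to ours. The averaging proof in [1] builds on Kosut, Bhole and Rabitz [2]. Related guarantees are known for distances between evolutions [3], for circuits [4] and for structured scalar perturbations [5]. The closest short argument that we know is the integration-by-parts lemma of Burgarth, Facchi, Gramegna and Yuasa [6], discussed in Section V A.

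The device we use is classical for scalar functions. Subtracting a constant from one factor of a covariance is Sonin's identity (see [7]), and our estimate is a vector form of Ostrowski's inequality for a bounded function and a Lipschitz function [8]. Our contribution is to apply it to the error Hamiltonian and the evolving state.

## II. Uncertainty Modeling

We use the model of [1], with $\hbar=1$. A system $S$ and a bath $B$, both of finite dimension, evolve for $t\in[0,T]$ under

$$
\begin{aligned}
H(t)&=H_S(t)\otimes I_B+I_S\otimes H_B+H_{\rm err}(t),\\
H_{\rm err}(t)&=H_S^{\rm coh}(t)\otimes I_B+\sum_\alpha S_\alpha\otimes B_\alpha .
\end{aligned}\tag{2}
$$

Here $H_S$ is the nominal controlled Hamiltonian and $H_B$ is the bath Hamiltonian. The error $H_{\rm err}$ consists of a coherent part and a system-bath coupling. Let $U$, $U_S$ and $U_B$ be the propagators of $H$, $H_S$ and $H_B$, each equal to the identity at $t=0$.

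All Hamiltonians are Hermitian and integrable in time, so discontinuous pulses are allowed. Propagators are then absolutely continuous, and differential equations hold almost everywhere. We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a matrix.

## III. Fidelity

### A. Design goal

Let $W_S$ be the target unitary. For a unit system-bath vector $\psi_{\rm in}$, which need not be a product, the fidelity is

$$
F(\psi_{\rm in})=\bigl|\langle\psi_{\rm in}|\,(W_S\otimes U_B(T))^\dagger\, U(T)\,|\psi_{\rm in}\rangle\bigr| . \tag{3}
$$

Its minimum over inputs is $F_{\rm wc}$ and its Haar average is $F_{\rm avg}$. The condition $F_{\rm nom}=1$ means that $U_S(T)=\phi W_S$ for some scalar $\phi$ with $|\phi|=1$.

### B. Interaction picture

Put $U_0=U_S\otimes U_B$ and $\widetilde U=U_0^\dagger U$. By the product rule, the unitary $\widetilde U$ satisfies

$$
i\,\frac{d}{dt}\widetilde U=\widetilde H\,\widetilde U,\qquad \widetilde U(0)=I,\qquad \widetilde H=U_0^\dagger H_{\rm err}U_0 . \tag{4}
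$$

If $F_{\rm nom}=1$, then $U(T)=\phi\,(W_S\otimes U_B(T))\,\widetilde U(T)$, and so

$$
F(\psi_{\rm in})=\bigl|\langle\psi_{\rm in}|\widetilde U(T)|\psi_{\rm in}\rangle\bigr| . \tag{5}
$$

## IV. Robust Performance Limit

### A. Uncertainty characterization

Let $\overline H=\frac1T\int_0^T\widetilde H(t)\,dt$. The uncertainty is described by three frequencies such that, for all $t\in[0,T]$,

$$
\|\widetilde H(t)\|\le\Omega_{\rm unc},\qquad
\|\overline H\|\le\Omega_{\rm avg},\qquad
\|\widetilde H(t)-\overline H\|\le\Omega_{\rm dev}. \tag{6}
$$

Our $\Omega_{\rm dev}$ is the $\Omega_{\rm avg}^{\rm dev}$ of [1]. There, $\Omega_{\rm unc}$ and $\Omega_{\rm avg}$ are required to dominate the sums of the norms of the individual terms of $\widetilde H(t)$ and $\overline H$. Those requirements imply (6) by the triangle inequality, so the theorem below contains Theorem 1 of [1].

**Theorem 1 (Robust performance limit).** *In the model of Section II, assume $F_{\rm nom}=1$ and the bounds (6). Define*

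$$
T\Omega_{\rm bnd}=\sqrt{(T\Omega_{\rm unc})(T\Omega_{\rm dev})+4T\Omega_{\rm avg}},\qquad c=(T\Omega_{\rm bnd}/2)^2, \tag{7}
$$

*and the KLR bound*

$$
F_{\rm lb}=\max\Bigl(1-\tfrac12(e^{c}-1)^2,\,0\Bigr). \tag{8}
$$

*Then*

$$
F_{\rm avg}\ \ge\ F_{\rm wc}\ \ge\ \max\bigl(1-\tfrac12c^2,\,0\bigr)\ \ge\ F_{\rm lb}. \tag{9}
$$

The bound $1-c^2/2$ is positive for $T\Omega_{\rm bnd}<2^{5/4}\approx2.378$, whereas $F_{\rm lb}$ is positive only up to about $1.878$.

### B. Sketch of proof

The mean $\overline H$ displaces the state by at most $T\Omega_{\rm avg}$. The fluctuation $\widetilde H-\overline H$ integrates to zero against the midpoint state, so only the difference from that state contributes. This difference is at most $\Omega_{\rm unc}|t-T/2|$. The total displacement is therefore at most $c$, and the infidelity is at most half its square. Appendix A gives the details.

## V. Interpretations

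### A. Comparison with other arguments

Both of the arguments below are built on the primitive

$$
G(t)=\int_0^t(\widetilde H(s)-\overline H)\,ds .
$$

It is estimated once from each end of the interval, which gives $\|G(t)\|\le\Omega_{\rm dev}\min(t,T-t)$.

*Averaging.* KLR substitute $\widetilde U=(I-iG)V$, derive a differential equation for $V$, prove $\|(I-iG)^{-1}\|\le1$, and apply the Bellman-Gronwall lemma. The exponential in (8) comes from this last step, which is used because $V$ need not be unitary.

*Integration by parts.* Lemma 1 of [6], applied to the Hamiltonians $\overline H$ and $\widetilde H$, gives

$$
\|\widetilde U(T)-e^{-iT\overline H}\|\le\int_0^T\|G(t)\|\bigl(\|\overline H\|+\|\widetilde H(t)\|\bigr)dt .
$$

Hence $\|\widetilde U(T)-I\|\le c+T^2\Omega_{\rm avg}\Omega_{\rm dev}/4$. For $\Omega_{\rm avg}=0$, the exponential-free bound (9) is thus already a consequence of [6]. In general this estimate can exceed $e^c-1$, for instance at $T\Omega_{\rm unc}=T\Omega_{\rm dev}=0.1$ and $T\Omega_{\rm avg}=0.01$.

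The extra term disappears if one reworks that lemma and integrates only the fluctuation by parts. This is the shortest alternative proof that we know, and it is related to ours by an exchange of the order of integration. It still requires the primitive $G$, the integration by parts with its boundary terms, and the two estimates of $G$. Appendix A replaces all of these by the subtraction of one constant vector.

### B. Tightness

KLR leave a systematic study of tightness to future work. When the fluctuation is not constrained separately, there is an exact answer.

**Theorem 2 (Lowest fidelity for given norm and mean).** *In the model of Section II, assume $F_{\rm nom}=1$ and the first two bounds in (6). Put $u=T\Omega_{\rm unc}$ and $a=T\Omega_{\rm avg}$, and suppose that $0\le a\le u<\pi$. Then*

$$
F_{\rm wc}\ge\max(\cos\theta_*,0),\qquad \theta_*=\sqrt{\pi^2+2\pi a+u^2}-\pi . \tag{10}
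$$

*For every such $a$ and $u$, some single-qubit model satisfying these assumptions attains equality.*

Appendix B proves the inequality, and Section VI gives the models that attain it.

For $a=0$ we may take $\Omega_{\rm dev}=\Omega_{\rm unc}$, so both theorems cover the same errors. The largest possible infidelity is then $u^4/(8\pi^2)+O(u^6)$, while Theorem 1 gives $u^4/32$. The ratio tends to $\pi^2/4\approx2.47$ as $u\to0$. Table I lists some values.

| $T\Omega_{\rm unc}$ | KLR, Eq. (8) | Theorem 1 | Exact, Theorem 2 |
|---|---|---|---|
| 0.15 | $1.59\times10^{-5}$ | $1.58\times10^{-5}$ | $6.40\times10^{-6}$ |
| 0.30 | $2.59\times10^{-4}$ | $2.53\times10^{-4}$ | $1.02\times10^{-4}$ |
| 1 | $4.03\times10^{-2}$ | $3.13\times10^{-2}$ | $1.20\times10^{-2}$ |
| 2 | $1$ | $0.5$ | $0.165$ |

**Table I.** Upper bounds on $1-F_{\rm wc}$ for $F_{\rm nom}=1$, $\Omega_{\rm avg}=0$ and $\Omega_{\rm dev}=\Omega_{\rm unc}$.

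## VI. Single-Qubit Example

Take the target $W_S=I$, no bath coupling, and

$$
H_S=\frac{\pi}{T}\sigma_z,\qquad H_S^{\rm coh}=\frac{a\sigma_z+g\sigma_x}{T},\qquad g=\sqrt{u^2-a^2}. \tag{11}
$$

Then $U_S(T)=-I$, so $F_{\rm nom}=1$. In the interaction picture the error is Rabi's rotating field [9], and its $\sigma_x$ part makes one full turn. Thus $\|\widetilde H(t)\|=u/T$ and $\overline H=a\sigma_z/T$.

The propagator

$$
\widetilde U(T)=-\exp\bigl\{-i[(\pi+a)\sigma_z+g\sigma_x]\bigr\}
$$

has eigenvalues $e^{\pm i\theta_*}$, so $F_{\rm wc}=|\cos\theta_*|$. This is equality in (10) when $\theta_*\le\pi/2$. If $\theta_*>\pi/2$, scale $H_S^{\rm coh}$ down continuously until the eigenvalues are $\pm i$. The two bounds still hold, and $F_{\rm wc}=0$.

## VII. Concluding Remarks and Outlook

The KLR theorem rests on two facts: the state moves at bounded speed, and a zero-mean fluctuation integrates to zero against a fixed vector. Using them directly shortens the proof and removes the exponential.

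Two questions are not addressed here.

- **All three constraints.** We have not determined the lowest fidelity when $\Omega_{\rm dev}$ is prescribed independently of the other two frequencies.
- **Unbounded baths.** Like [1], we assume finite norms. Bosonic couplings would require state-dependent versions of (6).

## Appendix A: Proof of Robust Performance Limit

Fix a unit vector $\psi_{\rm in}$ and put $\psi(t)=\widetilde U(t)\psi_{\rm in}$. Then $\|\psi(t)\|=1$ and $i\dot\psi=\widetilde H\psi$. Hence $\|\dot\psi\|\le\Omega_{\rm unc}$, and

$$
\|\psi(t)-\psi(T/2)\|\le\Omega_{\rm unc}\,|t-T/2| .
$$

Integrate the Schrödinger equation and subtract $\int_0^T(\widetilde H(t)-\overline H)\,\psi(T/2)\,dt=0$:

$$
i\bigl[\psi(T)-\psi(0)\bigr]=\int_0^T\overline H\,\psi(t)\,dt+\int_0^T\bigl(\widetilde H(t)-\overline H\bigr)\bigl[\psi(t)-\psi(T/2)\bigr]dt . \tag{A1}
$$

Take norms, using (6) and $\int_0^T|t-T/2|\,dt=T^2/4$:

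$$
\|\psi(T)-\psi(0)\|\le T\Omega_{\rm avg}+\tfrac14T^2\,\Omega_{\rm dev}\Omega_{\rm unc}=c . \tag{A2}
$$

As in [1], convert distance to fidelity by (5) and expansion of the squared norm:

$$
F(\psi_{\rm in})\ge{\rm Re}\,\langle\psi(0)|\psi(T)\rangle=1-\tfrac12\|\psi(T)-\psi(0)\|^2\ge1-\tfrac12c^2 . \tag{A3}
$$

This holds for every input. Since $F_{\rm avg}\ge F_{\rm wc}\ge0$ and $0\le c\le e^c-1$, Eq. (9) follows. ∎

## Appendix B: Proof of the Tight Bound

We prove the inequality in Theorem 2 using the standard Fourier representation of Floquet states [10]. Rescale time so that $T=1$.

Let $e^{-i\theta}$, with $|\theta|\le\pi$, be an eigenvalue of $\widetilde U(1)$. It suffices to show that $|\theta|\le\theta_*$. Indeed $\theta_*\le u<\pi$, so the spectral theorem then gives ${\rm Re}\,\langle\psi|\widetilde U(1)|\psi\rangle\ge\cos\theta_*$ for every unit vector $\psi$.

Replacing $\widetilde H(t)$ by $-\widetilde H(1-t)$ preserves both norm bounds and inverts $\widetilde U(1)$. We may therefore assume $\theta\ge0$.

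### 1. Removing the negative frequencies

Let $v$ be a unit eigenvector for $e^{-i\theta}$, and set $f(t)=e^{i\theta t}\widetilde U(t)v$. Then $f(0)=f(1)$ and $\widetilde Hf=i\dot f+\theta f$. If $f=\sum_n f_ne^{-2\pi int}$, the Fourier coefficients of $\widetilde Hf$ are therefore $(\theta+2\pi n)f_n$.

Use the $L^2[0,1]$ inner product $(\cdot,\cdot)$ and its norm. Multiplication by $\widetilde H$ is self-adjoint, with norm at most $u$. Split $f=f_-+f_0+f_+$ according to the sign of $n$, and put $x=f_0+f_+$. Self-adjointness and Parseval's identity give

$$
\begin{aligned}
(x,\widetilde Hx)-(f_-,\widetilde Hf_-)&={\rm Re}\,(x-f_-,\widetilde Hf)\\
&\ge\theta\|f_0\|^2+(2\pi+\theta)\|f_+\|^2+(2\pi-\theta)\|f_-\|^2 .
\end{aligned}
$$

Now $(f_-,\widetilde Hf_-)\ge-u\|f_-\|^2$ and $2\pi-\theta>u$. Since $f\ne0$, it follows that $x\neq0$ and

$$
(x,\widetilde Hx)\ge\theta\|f_0\|^2+(2\pi+\theta)\|f_+\|^2 . \tag{B1}
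$$

### 2. A two-level estimate

Choose a constant unit function $e_0$ and a unit function $e_+$ containing only modes $n>0$, such that $f_0$ and $f_+$ are respective multiples of them. In the orthonormal basis $(e_0,e_+)$, write the compression of $\widetilde H$ to their span as $M=mI+\mathbf r\cdot\boldsymbol\sigma$. With $r=|\mathbf r|$, the two hypotheses give

$$
|m|+r=\|M\|\le u,\qquad m+r_z=(e_0,\overline He_0)\le a .
$$

Equation (B1) says that $(x,(M+\pi\sigma_z)x)\ge(\theta+\pi)\|x\|^2$. The largest eigenvalue of $M+\pi\sigma_z$ is $m+R$, where $R=|\mathbf r+\pi\hat{\mathbf z}|$. Thus $0<\theta+\pi\le m+R$. Since $|R-\pi|\le r$,

$$
\begin{aligned}
(\theta+\pi)^2\le(m+R)^2&=m^2+r^2+2m(R-\pi)+2\pi(m+r_z)+\pi^2\\
&\le(|m|+r)^2+2\pi a+\pi^2\\
&\le u^2+2\pi a+\pi^2 .
\end{aligned}
$$

Hence $\theta\le\theta_*$. ∎

## References

[1] R. L. Kosut, D. A. Lidar and H. Rabitz, "A fundamental bound for robust quantum gate control," arXiv:2507.01215 (2025).

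[2] R. L. Kosut, G. Bhole and H. Rabitz, "Robust quantum control: Analysis & synthesis via averaging," arXiv:2208.14193 (2022).

[3] D. A. Lidar, P. Zanardi and K. Khodjasteh, "Distance bounds on quantum dynamics," Phys. Rev. A **78**, 012308 (2008).

[4] J. Berberich, T. Fellner, R. L. Kosut and C. Holm, "Robustness of quantum algorithms: Worst-case fidelity bounds and implications for design," arXiv:2509.08481 (2025).

[5] S. P. O'Neil, F. C. Langbein, C. A. Weidner, E. A. Jonckheere and S. Schirmer, "Fidelity-based robustness margins for quantum control," arXiv:2608.03698 (2026).

[6] D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa, "One bound to rule them all: from Adiabatic to Zeno," Quantum **6**, 737 (2022), arXiv:2111.08961.

[7] S. S. Dragomir, "Bounds for convex functions of Čebyšev functional via Sonin's identity with applications," Commun. Math. **22**, 107 (2014).

[8] A. M. Ostrowski, "On an integral inequality," Aequationes Math. **4**, 358 (1970).

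[9] I. I. Rabi, "Space quantization in a gyrating magnetic field," Phys. Rev. **51**, 652 (1937).

[10] J. H. Shirley, "Solution of the Schrödinger equation with a Hamiltonian periodic in time," Phys. Rev. **138**, B979 (1965).
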